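\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\CH}{\mathrm{CH}(\Pi)}
\newcommand{\pmax}{\widetilde{\mathrm{DP}}{}^{\max}(n)}
\newcommand{\pmin}{\widetilde{\mathrm{DP}}{}^{\min}(n)}
\newcommand{\vpi}{\vec\pi}

\title{A Short Proof for the Smoothed Likelihood of Doctrinal Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group that votes separately on some premises and on a conclusion determined by them can contradict itself, although none of its members does. Liu and Xia determined the likelihood of this \emph{doctrinal paradox} for a fixed quota rule and a fixed logical connection, when $n$ agents vote independently according to distributions that an adversary picks from a fixed closed and strictly positive set. The largest and the smallest likelihood are each $0$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$ or $\Theta(1)$, and explicit conditions decide which.

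Their proof rests on a general theorem about random histograms in polyhedra. We give a short proof of the whole characterization from Hoeffding's inequality, Stirling's formula and the Cauchy--Schwarz inequality. Its main step moves each agent's distribution by $O(n^{-1/2})$, which makes a paradox likely and cannot turn a very rare event into a likely one.
\end{abstract}

\section{Introduction}

In \emph{judgement aggregation}, a group must answer several yes/no questions that are linked by logic. Consider a panel that should fund a project exactly when it is both sound ($\omega_1$) and affordable ($\omega_2$). If the panel takes one majority vote on each of these two \emph{premises} and a third on the \emph{conclusion} ($\omega_3$), its answers may not fit together.

\begin{example}[\bf Doctrinal paradox]\label{eg:intro}
Each panelist below respects $\omega_3\leftrightarrow\omega_1\wedge\omega_2$. Yet the panel finds the project sound and affordable, and declines to fund it.
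\begin{center}
\begin{tabular}{lccc}
\toprule
 & Sound & Affordable & Fund\\
\midrule
Panelist 1 & 1 & 1 & 1\\
Panelist 2 & 1 & 0 & 0\\
Panelist 3 & 0 & 1 & 0\\
\midrule
Majority & 1 & 1 & 0\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

Liu and Xia~\cite{LX21,LX22} showed that, in the model recalled below, the likelihood of such an outcome has only four possible orders of magnitude. They describe the paradoxical histograms by polyhedra, compute the dimensions of the associated cones, and take the probability estimates from a general theorem of Xia~\cite[Theorem~2]{Xia21}. A reader who wants the complete argument must therefore also work through that theorem. This suggests a question:

\begin{center}
\textbf{\emph{Can the four rates be derived directly from textbook inequalities?}}
\end{center}

There are two obstacles. First, the conditions that separate the rates concern the convex hull of the adversary's set of distributions, whereas the adversary must choose from the set itself. Second, the expected vote may be tied on several correlated propositions at once, and there concentration alone gives no lower bound.

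\paragraph{The Model.} We work in Xia's smoothed social choice framework~\cite{Xia20}. Fix $p\ge1$ premises, a function $f$ that determines the conclusion, an aggregation rule $r$, and a nonempty set $\Pi$ of distributions over judgements. Given $\vpi=(\pi_1,\dots,\pi_n)$, agent $j$ draws her vote from $\pi_j$, independently of the others. Let $D(\vpi)$ be the probability of a doctrinal paradox. The \emph{max-} and \emph{min-smoothed likelihoods} are
\[
\pmax=\sup_{\vpi\in\Pi^n}D(\vpi),\qquad \pmin=\inf_{\vpi\in\Pi^n}D(\vpi).
\]

\paragraph{Our Contributions.} We give a new proof of the following result, including the conditions for each case.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (Liu and Xia, informal).} \emph{Fix a closed and strictly positive $\Pi$, a quota rule $r$ and a logical connection $f$. Each of $\pmax$ and $\pmin$ is $0$, $\exp(-\Theta(n))$, $\Theta(n^{-1/2})$ or $\Theta(1)$, where the case may depend on $n$.}

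\medskip\noindent The proof covers both adversaries, every $f$, all real thresholds in $[0,1]$ and all tie-breaking criteria. It needs no theory of polyhedra, no central limit theorem, and no rounding of fractional profiles to integer ones.

\paragraph{Proof techniques.} Each obstacle is removed by mixing distributions. For the first, an adversary who picks every agent's distribution at random can produce i.i.d.\ votes from any point of the convex hull, exactly. This reduces the $n^{-1/2}$ lower bound to one binomial probability. For the second, we mix into every agent's distribution, with weight $\Theta(n^{-1/2})$, a fixed paradoxical distribution that has no ties. A paradox then has probability at least $1/2$, and the Cauchy--Schwarz inequality shows that it had probability $\Omega(1)$ before the change.

\paragraph{Related Work and Discussions.} The paradox was brought to attention by Kornhauser and Sager~\cite{KS86}. List~\cite{List05} gave conditions under which its probability under majority voting tends to $0$ or to $1$. Theorem~\ref{thm:main} and the definitions needed to state it are due to Liu and Xia~\cite{LX21}, whose published version~\cite{LX22} calls the model semi-random. Theirs is the only earlier proof that we know. We keep one idea from their dimension computation: an affine function that depends on two Boolean variables takes at least three values. The theorem of Xia~\cite{Xia21} that we avoid is much more general than what is proved here, and also yields other powers of $n$.

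Flanigan, Halpern and Psomas~\cite{FHP22} simplified several smoothed analyses of voting axioms using Hoeffding's inequality and a multivariate Berry--Esseen bound. Their results are sufficient conditions for smoothed satisfaction or violation in ranked voting. Our exponential case is the same standard concentration argument. Our other devices are also classical. Comparing two measures through the second moment of their likelihood ratio is routine in statistics~\cite[Chapter~2]{Tsy09}, and extracting fair coins from independent summands is known as the Bernoulli part decomposition~\cite{DM95}. What we add is the observation that these devices, with the randomizing adversary, give the entire characterization.

\section{Preliminaries}

\paragraph{Basics of Judgement Aggregation.} Write $[k]=\{1,\dots,k\}$. A \emph{vote} is an element $\omega=(\omega_1,\dots,\omega_p)$ of $\V=\{0,1\}^p$. Given a \emph{logical connection} $f:\V\to\{0,1\}$, its conclusion is $\omega_{p+1}=f(\omega)$. For $x\in\mathbb R^{\V}$ and $i\in[p+1]$, put
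\[
\mu_i(x)=\sum_{\omega\in\V}x(\omega)\,\omega_i .
\]
For a distribution $\pi$ on $\V$, the number $\mu_i(\pi)$ is the share in favor of proposition $i$. A \emph{profile} is an element $P\in\V^n$, and $\widehat P$ denotes its empirical distribution. For $\vpi=(\pi_1,\dots,\pi_n)$ we write $\bar\pi=\frac1n\sum_j\pi_j$.

The set $\Pi$ is \emph{strictly positive} if, for some $\epsilon\in(0,1/2)$, we have $\pi(\omega)\ge\epsilon$ for all $\pi\in\Pi$ and $\omega\in\V$. The convex hull $\CH$ then satisfies the same bound. If $\Pi$ is closed in $\mathbb R^{\V}$, then $\CH$ is compact.

\paragraph{Quota Rules.} A quota rule $r$ has a threshold $q_i\in[0,1]$ and a tie-breaking bit $d_i\in\{0,1\}$ for each $i\in[p+1]$. Its outcome on a distribution $\pi$ is the vector $r(\pi)\in\{0,1\}^{p+1}$ with
\[
r(\pi)_i=\begin{cases}1&\text{if }\mu_i(\pi)>q_i,\\ d_i&\text{if }\mu_i(\pi)=q_i,\\ 0&\text{if }\mu_i(\pi)<q_i.\end{cases}
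\]
In the middle case $\pi$ is \emph{tied in $i$}. For a profile we set $r(P)=r(\widehat P)$.

\paragraph{Doctrinal Paradox.} A vector $\alpha\in\{0,1\}^{p+1}$ is \emph{consistent} if $\alpha_{p+1}=f(\alpha_1,\dots,\alpha_p)$. A profile $P$ is a \emph{doctrinal paradox} if $r(P)$ is inconsistent.

\paragraph{Standard Estimates.} Hoeffding's inequality~\cite{Hoe63} says that the average of $n$ independent $[0,1]$-valued random variables differs from its mean by at least $u>0$ with probability at most $2e^{-2nu^2}$. We use Stirling's formula in the form $m!=\Theta(\sqrt m\,(m/e)^m)$ for $m\ge1$.

\section{Characterization of the Smoothed Likelihood}

\paragraph{Intuition.} The realized shares are usually within $O(n^{-1/2})$ of their means. A paradox is therefore exponentially rare unless some way of resolving the ties of $\bar\pi$ is inconsistent. When there is such a way, random fluctuations should find it with constant probability, provided the tied shares can be moved separately. For nonconstant $f$, this fails only when the conclusion copies or negates a premise and has the matching threshold. A paradox then requires an exact tie, which explains the rate $n^{-1/2}$. The next two definitions, from~\cite{LX21}, name these situations.

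\begin{definition}[\bf Refinements]
A vector $\alpha\in\{0,1\}^{p+1}$ is a \emph{refinement} of a distribution $\pi$ if $\alpha_i=r(\pi)_i$ whenever $\pi$ is not tied in $i$. It is \emph{effective} (at $n$) if, in addition, $\alpha=r(P)$ for some $P\in\V^n$.
\end{definition}

\begin{definition}[\bf\boldmath Conditions $\kappa_1$ to $\kappa_4$]
For given $\Pi$, $f$, $r$ and $n$:
\begin{itemize}
\item[$\kappa_1$:] No profile in $\V^n$ is a doctrinal paradox.
\item[$\kappa_2$:] For every $\pi\in\CH$, all effective refinements of $\pi$ are consistent.
\item[$\kappa_3$:] For some $\pi\in\CH$, all effective refinements of $\pi$ are consistent.
\item[$\kappa_4$:] For some premise $k\in[p]$, either $f(\omega)\equiv\omega_k$ and $q_{p+1}=q_k$, or $f(\omega)\equiv1-\omega_k$ and $q_{p+1}=1-q_k$.\footnote{The range of the index is printed as $[m]$ in~\cite{LX21}. The explanation given there shows that it runs over the premises.}
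\end{itemize}
\end{definition}

\begin{theorem}[\bf Smoothed likelihood of doctrinal paradox~\cite{LX21}]\label{thm:main}
Let $\Pi$ be a nonempty, closed and strictly positive set of distributions on $\V$, let $f:\V\to\{0,1\}$, and let $r$ be a quota rule. For every $n\ge1$,
\begin{align*}
\pmax&=\begin{cases}
0&\text{if $\kappa_1$ holds,}\\
\exp(-\Theta(n))&\text{else if $\kappa_2$ holds,}\\
\Theta(n^{-1/2})&\text{else if $\kappa_4$ holds,}\\
\Theta(1)&\text{else,}
\end{cases}\\
\pmin&=\begin{cases}
0&\text{if $\kappa_1$ holds,}\\
\exp(-\Theta(n))&\text{else if $\kappa_3$ holds,}\\
\Theta(n^{-1/2})&\text{else if $\kappa_4$ holds,}\\
\Theta(1)&\text{else.}
\end{cases}
\end{align*}
\end{theorem}

Explicitly, the three nonzero cases assert membership in $[e^{-Cn},Ce^{-cn}]$, $[cn^{-1/2},Cn^{-1/2}]$ and $[c,1]$, where $c,C>0$ depend only on $\Pi$, $f$ and $r$.

\subsection{Applications of Theorem~\ref{thm:main}}

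Taking $\Pi=\{\pi\}$ gives the rate for i.i.d.\ votes from any strictly positive $\pi$. The following variants of examples in~\cite{LX21} exhibit all four rates, as well as the two obstacles from the introduction.

\begin{example}[\bf A tie that lies only in the convex hull]
Let $p=1$, $f(\omega)=\omega_1$, $q_1=q_2=1/2$ and $(d_1,d_2)=(1,0)$. Let $\Pi$ consist of the two distributions with $\mu_1=1/5$ and $\mu_1=2/3$. The paradoxes are the tied profiles, so both likelihoods vanish for odd $n$. For even $n$, the hull contains both tied and untied distributions, so $\pmax=\Theta(n^{-1/2})$ and $\pmin=\exp(-\Theta(n))$.
\end{example}

\begin{example}[\bf Several ties at once]
Take the setting of Example~\ref{eg:intro} with odd $n\ge3$. The outcome $(1,1,0)$ arises from one vote $(1,1)$ and equally many votes $(1,0)$ and $(0,1)$. Let $\Pi$ consist of the uniform distribution and the distribution with mass $0.7$ on $(0,0)$ and $0.1$ on each other vote. The first is tied in both premises and has $(1,1,0)$ as a refinement. The only refinement of the second is $(0,0,0)$. Hence $\pmax=\Theta(1)$ and $\pmin=\exp(-\Theta(n))$.
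\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}

Step~1 expresses $\kappa_2$ and $\kappa_3$ through a margin function. Steps~2, 3 and~4 then establish the three nonzero rates.

\paragraph{Step 1: Margins and Averaging.} Let $A_n$ be the set of inconsistent outcomes of profiles in $\V^n$. Condition $\kappa_1$ says that $A_n$ is empty, and then both likelihoods are $0$. There are only finitely many possibilities for $A_n$. So we may fix a nonempty set $A$, consider only those $n$ with $A_n=A$, and let the constants depend on $A$. Since some profile is a paradox,
\begin{equation}\label{eq:trivial}
\epsilon^n\le D(\vpi)\le1\qquad\text{for all }\vpi\in\CH^n .
\end{equation}
Finitely many values of $n$ can thus be absorbed into the constants, and we may assume that $n$ is large.

For a distribution $\pi$ and $\alpha\in\{0,1\}^{p+1}$, define the \emph{margins}
\[
g_\alpha(\pi)=\min_{i\in[p+1]}\,(2\alpha_i-1)\bigl(\mu_i(\pi)-q_i\bigr),
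\qquad G(\pi)=\max_{\alpha\in A}g_\alpha(\pi).
\]
Each $g_\alpha$ is continuous and concave. The vector $\alpha$ is a refinement of $\pi$ exactly when $g_\alpha(\pi)\ge0$, and $g_\alpha(\pi)>0$ forces $r(\pi)=\alpha$. Thus $G(\pi)\ge0$ says that $\pi$ has an inconsistent effective refinement, and by compactness
\[
\kappa_2\iff\max_{\CH}G<0,\qquad\qquad \kappa_3\iff\min_{\CH}G<0 .
\]
If every share changes by less than $u$, so does every $g_\alpha$. Hoeffding's inequality, applied to the $p+1$ shares, therefore gives for every $\vpi$ and $u>0$
\begin{equation}\label{eq:hoeffding}
\Pr_{P\sim\vpi}\Bigl(\,|g_\alpha(\widehat P)-g_\alpha(\bar\pi)|\ge u\text{ for some }\alpha\Bigr)\le2(p+1)e^{-2nu^2}.
\end{equation}
Finally, write any $\pi\in\CH$ as a finite convex combination of members of $\Pi$, and draw $\pi_1,\dots,\pi_n$ independently with these weights. The resulting votes are i.i.d.\ with distribution $\pi$. So $D(\pi,\dots,\pi)$ is an average of values of $D$ on $\Pi^n$, and
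\begin{equation}\label{eq:average}
\pmin\le D(\pi,\dots,\pi)\le\pmax\qquad\text{for all }\pi\in\CH .
\end{equation}

\paragraph{Step 2: The Exponential Case.} Every paradox $P$ has $G(\widehat P)\ge0$. By~\eqref{eq:hoeffding},
\[
G(\bar\pi)\le-u<0\quad\Longrightarrow\quad D(\vpi)\le2(p+1)e^{-2nu^2}.
\]
Under $\kappa_2$, this applies to all $\vpi\in\Pi^n$ with $u=-\max_{\CH}G$, and bounds $\pmax$. Under $\kappa_3$, it applies to $(\pi,\dots,\pi)$ with $u=-G(\pi)$, where $\pi$ minimizes $G$ on $\CH$, and bounds $\pmin$ by~\eqref{eq:average}. The matching lower bounds are in~\eqref{eq:trivial}.

It remains to treat $\pmax$ when $\kappa_2$ fails and $\pmin$ when $\kappa_3$ fails. Call $\vpi\in\CH^n$ \emph{critical} if $G\ge0$ at each of $\pi_1,\dots,\pi_n$ and at $\bar\pi$. If $\kappa_2$ fails, some $(\pi,\dots,\pi)$ is critical, and~\eqref{eq:average} applies to it. If $\kappa_3$ fails, every $\vpi\in\Pi^n$ is critical. For both adversaries, it therefore suffices to \emph{bound $D$ uniformly from above on $\Pi^n$ and from below on critical $\vpi$.}

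\paragraph{\boldmath Step 3: The $\Theta(n^{-1/2})$ Case.} Suppose that $\kappa_4$ holds for premise $k$, and write $q=q_k$. On distributions we have $\mu_{p+1}-q_{p+1}=\pm(\mu_k-q)$, with the minus sign when $f=1-\omega_k$. So a distribution not tied in $k$ has only consistent refinements, while every distribution tied in $k$ receives the same pair of verdicts $(d_k,d_{p+1})$ on $k$ and $p+1$. Some profile is a paradox, so this pair violates $f$. Hence
\[
D(\vpi)=\Pr(S=qn),
\]
where $S$ counts the agents who accept premise $k$, and $qn$ is an integer.

\emph{Lower bound.} If $\vpi$ is critical, every $\pi_j$ has an inconsistent refinement and so is tied in $k$. Then $q\in[\epsilon,1-\epsilon]$ and $S$ is binomial. By Stirling's formula,
\[
D(\vpi)=\binom n{qn}q^{qn}(1-q)^{n-qn}=\Theta(n^{-1/2}).
\]

\emph{Upper bound.} Let $\vpi\in\Pi^n$. Since $\mu_k(\pi_j)\in[\epsilon,1-\epsilon]$, agent $j$ can generate her judgement on premise $k$ as follows. With probability $2\epsilon$ she tosses a fair coin, and otherwise she tosses a coin with mean $(\mu_k(\pi_j)-\epsilon)/(1-2\epsilon)$. By Hoeffding's inequality, the number $N$ of fair coins exceeds $\epsilon n$ except with probability at most $2e^{-2\epsilon^2n}$. Condition on which agents toss fair coins and on all the other tosses. If $N>\epsilon n$, the event $S=qn$ has conditional probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}=O(n^{-1/2})$, again by Stirling's formula. Hence $D(\vpi)=O(n^{-1/2})$.

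\paragraph{\boldmath Step 4: The $\Theta(1)$ Case.} Suppose that $\kappa_4$ fails. Only a lower bound is needed. If $f$ is constant, all profiles receive the same verdict on the conclusion. Since one of them is a paradox, all are, and $D=1$. From now on let $f$ be nonconstant.

\begin{lemma}[\bf Removing ties]\label{lem:ties}
Suppose that $f$ is nonconstant and $\kappa_4$ fails. If $g_\alpha(\pi)\ge0$ for some $\pi\in\CH$, then $g_\alpha(\sigma)>0$ for some distribution $\sigma$ on $\V$.
\end{lemma}

\begin{proof}
Let $T\subseteq[p+1]$ be the set of propositions in which $\pi$ is tied. We claim that the functions $1$ and $\omega_i$ $(i\in T)$ on $\V$ are linearly independent. As $1,\omega_1,\dots,\omega_p$ are independent, a dependence would mean that $p+1\in T$ and
\[
f(\omega)=b+\sum_{i\in T\cap[p]}a_i\omega_i .
\]
Some $a_i$ is nonzero because $f$ is nonconstant. If two were nonzero, then starting at a minimizer of $f$ and flipping those two bits in turn would produce three different values of $f$. So $f$ is $\omega_k$ or $1-\omega_k$ for some $k\in T\cap[p]$. Taking expectations under $\pi$ gives $q_{p+1}=q_k$ or $q_{p+1}=1-q_k$, respectively. This is $\kappa_4$, a contradiction.

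By the claim, there is $z\in\mathbb R^{\V}$ with $\sum_\omega z(\omega)=0$ and $\mu_i(z)=2\alpha_i-1$ for all $i\in T$. Since $\pi$ has positive entries, $\sigma=\pi+\eta z$ is a distribution for small $\eta>0$. In the minimum defining $g_\alpha(\sigma)$, the terms with $i\in T$ equal $\eta$. The others are positive at $\eta=0$ and stay positive for small $\eta$.
\end{proof}

For each $\alpha\in A$ to which Lemma~\ref{lem:ties} applies, fix one such distribution $\sigma_\alpha$. Let $\delta>0$ be a lower bound for the finitely many numbers $g_\alpha(\sigma_\alpha)$, and choose $L>0$ with $2(p+1)e^{-2L^2\delta^2}\le1/2$. These choices do not depend on $n$ or $\vpi$. Put $t=L/\sqrt n$, which is at most $1$ for large $n$.

Let $\vpi$ be critical. Choose $\alpha\in A$ with $g_\alpha(\bar\pi)\ge0$, and define the distributions
\[
\rho_j=(1-t)\pi_j+t\sigma_\alpha\qquad(j\in[n]).
\]
They serve only for comparison and need not lie in $\CH$. By concavity, $g_\alpha(\bar\rho)\ge t\delta$. Applying~\eqref{eq:hoeffding} with $u=t\delta$ shows that a profile drawn from $\vec\rho$ has $g_\alpha(\widehat P)>0$, and hence $r(P)=\alpha$, with probability at least $1/2$. Thus $D(\vec\rho)\ge1/2$.

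Let $Q(P)$ and $R(P)$ be the probabilities of a profile $P$ under $\vpi$ and $\vec\rho$. By the Cauchy--Schwarz inequality and independence,
\[
\frac14\le\Bigl(\sum_{P\text{ paradox}}R(P)\Bigr)^2
\le D(\vpi)\sum_{P\in\V^n}\frac{R(P)^2}{Q(P)}
=D(\vpi)\prod_{j=1}^n\sum_{\omega\in\V}\frac{\rho_j(\omega)^2}{\pi_j(\omega)} .
\]
Expanding the square, the $j$-th factor equals
\[
(1-t)^2+2t(1-t)+t^2\sum_{\omega\in\V}\frac{\sigma_\alpha(\omega)^2}{\pi_j(\omega)}\;\le\;1+\frac{t^2}{\epsilon}.
\]
The product is therefore at most $e^{nt^2/\epsilon}=e^{L^2/\epsilon}$, and $D(\vpi)\ge\frac14e^{-L^2/\epsilon}$. This proves Theorem~\ref{thm:main}.\hfill$\Box$

\begin{remark}[\bf\boldmath Small $n$]
In the exponential case one can even drop the prefactor $C$ for all $n\ge1$. It suffices to find one profile that is not a paradox, since then $D\le1-\epsilon^n$ on $\Pi^n$, and decreasing $c$ covers the small values of $n$. Let $\pi$ witness $\kappa_3$ (which follows from $\kappa_2$), and let $P$ be the profile in which everybody votes for the premise part of $r(\pi)$. Each verdict is monotone in its share, so $r(P)$ and $r(\pi)$ agree on the premises. If $P$ were a paradox, the rule would overrule a unanimous vote on the conclusion, and by monotonicity that verdict would be constant. Then $r(P)=r(\pi)$ would be an inconsistent effective refinement of $\pi$, a contradiction.
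\end{remark}

\section{Conclusions and Future Work}

For quota rules and closed, strictly positive sets of distributions, the characterization of Liu and Xia follows from concentration, two binomial estimates and one change of measure. The logic of the agenda enters only in deciding whether tied shares can be moved separately. With several conclusions, tied shares can satisfy several linear relations at once, and it would be interesting to find an equally short argument for that setting. Another question is how far strict positivity can be relaxed, since the change of measure needs only a bound on $\frac1n\sum_j\sum_\omega\sigma_\alpha(\omega)^2/\pi_j(\omega)$.

\end{document}
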